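# Almost sure convergence at nearly instance-optimal rates for stochastic convex optimization with expectation constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Penalized stochastic gradient methods converge almost surely on expectation constrained convex programs that satisfy a global error bound, but that theorem gives no rate for the distance to the solution set. We determine this rate for each individual problem, up to logarithmic factors in the sample size. Suppose that the noise has a finite moment of order $p\in(1,2]$. We construct a localized penalty method whose output after $K$ samples is superpolynomially close to an *exact* solution of a problem whose data are perturbed by affine functions of size $\tilde{\mathcal O}(K^{-(p-1)/p})$. This requires no constraint qualification, smoothness or growth condition, and a local minimax lower bound matches it at every instance. The outputs converge almost surely to a solution whenever a Lagrange multiplier exists or the solution is unique. With finite variance and restricted strong convexity, the squared distance is $\tilde{\mathcal O}(1/K)$. We also prove that no method converges to a single point on all problems without a constraint qualification, or on all problems with only first moments.

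**Keywords:** Stochastic convex optimization, expectation constraints, almost sure convergence, local minimax complexity, backward error, heavy tails.

## 1 Introduction

We study the convex stochastic program

$$\begin{array}{ll}\min\limits_{x\in\mathcal C} & f(x):=\mathbb E[F(x,\xi)]\\ \text{s.t.} & g_i(x):=\mathbb E[G_i(x,\xi)]\le 0,\quad i=1,\dots,m.\end{array}\tag{1.1}$$

Here $\mathcal C\subseteq\mathbb R^n$ is closed and convex, and $f,g_1,\dots,g_m$ are convex and continuous on $\mathcal C$. The feasible set is denoted by $\Phi$, the optimal value by $f^*$ and the solution set by $X^*$. Neyman–Pearson classification and risk constrained portfolio selection are typical examples.

We assume that $X^*\ne\emptyset$ and take $0\in\mathcal C$ as the initial point. Write $g_0:=f$ and $G_0:=F$. An oracle call at $x\in\mathcal C$ draws a fresh sample $\xi$ and returns the values $G_i(x,\xi)$, $i\ge1$, and jointly measurable vectors $G_i'(x,\xi)$, $i\ge0$. The mean $g_i'(x):=\mathbb E[G_i'(x,\xi)]$ is a subgradient of $g_i$ on $\mathcal C$. Complexity is measured by the number $K$ of samples.

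Problem (1.1) can be treated by sample average approximation [21] or by stochastic approximation. Our starting point is a method of the second kind, the penalized stochastic gradient (PSG) method of Xiao [22]. For $m=1$, under second moment conditions and the global error bound

$$\operatorname{dist}^2(x,\Phi)\le C_{eb}[g_1(x)]_+^2,\qquad x\in\mathcal C,\tag{1.2}$$

its iterates converge almost surely to a point of $X^*$ [22, Theorem 3.6]. The expected error of their average is about $K^{-1/8}$, and under restricted strong convexity the mean squared distance to the solution is about $K^{-1/4}$ [22, Theorems 3.7 and 3.8]. The variants with growing batches have the same exponents when samples are counted.

For the objective gap and the constraint violation, the optimal exponent $1/2$ is well established. Under various assumptions it is attained by switching [18], primal-dual [4, 23, 24], augmented Lagrangian [26] and level-set [19] methods. Yu, Lee and Lee [25] recently obtained it, up to a logarithm, without Slater's condition. Such bounds do not locate the solution accurately. For instance, when a linear function is minimized subject to $\|x\|^2\le1$, the points with gap and violation at most $\varepsilon$ form a set of diameter about $\sqrt\varepsilon$. Yet an affine perturbation of size $\varepsilon$ moves the solution by only $\mathcal O(\varepsilon)$. The sharper estimates in [4, 18] assume a strongly convex objective.

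The difficulty of an individual problem was studied by Zhu, Chatterjee, Duchi and Lafferty [27], whose work is the closest to ours in its aim. For problems without expectation constraints, they characterize the local minimax risk by a modulus of continuity and attain it adaptively, up to logarithms, in dimension one. Instance-optimal results with finer constants are known under smoothness or nondegeneracy assumptions [9, 12, 16]. Also without expectation constraints, recursive regularization finds points close to nearly stationary points [2, 8, 14]. We know of no earlier method that attains the local minimax rate on all problems (1.1).

Expectation constraints create a specific obstacle. The level of a constraint can be learned only to accuracy $K^{-1/2}$, even when the objective is strongly convex [1]. Restart arguments, however, need ever smaller errors in function values. We therefore estimate each level *once* and regard the error as a fixed change of the problem. Afterwards we estimate only increments of the functions, whose noise shrinks with the length of the move. The changed problem can then be solved on smaller and smaller balls.

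Several tools are borrowed. The reduction to a maximum of functions, minimized by stochastic mirror descent, follows [19, 20]. Shrinking balls appear in [17], and our norm penalties implement Ekeland's principle [13] in the spirit of [2]. Tracking constraint values through increments is used in [6], subgradients at a random point of a segment in [7], and truncated means in [5].

Our contributions are the following. First, we prove a backward error theorem on compact domains (Theorem 3.5). With $\tilde{\mathcal O}(\varepsilon^{-p/(p-1)})$ samples, the method returns a point within $\delta$ of an exact solution of an $\varepsilon$-perturbation of (1.1). The cost is polylogarithmic in $1/\delta$, logarithmic in $m$ and independent of $n$ and of any multiplier. Second, we strengthen the main theorem of [22] (Theorem 4.1). Second moments are replaced by $p$-th moments, and (1.2) is replaced by either exact penalization or uniqueness of the solution. The convergence now comes with the almost sure rate

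$$\operatorname{dist}(x^K,X^*)\le\omega_R\big(K^{-(p-1)/p}\log^3K\big)+K^{-a}\qquad\text{for each }a>0\text{ and all large }K,$$

where $\omega_R$ is the perturbation modulus of the given problem, which the method does not know. For $p=2$, the exponents $1/8$ and $1/4$ of [22] become $1/2$ and $1$. Third, we show that $\omega_R$ is also a lower bound at every instance, and that neither of the remaining hypotheses for convergence to a point can be deleted (Theorems 5.1–5.3). Our method differs from PSG, and the guarantees concern its outputs rather than all of its query points.

Section 2 defines the modulus and recalls two standard tools. Section 3 treats compact domains. Section 4 proves almost sure convergence and the rates, and Section 5 gives the lower bounds.

### 1.1 Notations

The norm $\|\cdot\|$ is Euclidean, $B(z,r)$ is the closed ball with center $z$ and radius $r$, and $B_R:=B(0,R)$. The projection onto a closed convex set $D$ is $\Pi_D$. We put $[t]_+:=\max\{t,0\}$ and $\operatorname{viol}(x):=\max_{i\ge1}[g_i(x)]_+$. Throughout, $p\in(1,2]$ and $q:=p/(p-1)\ge2$. The symbol $\tilde{\mathcal O}$ hides logarithmic factors.

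## 2 Preliminaries

Let $R>0$ be such that $X^*\cap B_R\neq\emptyset$.

**Definition 2.1.** An *$(\varepsilon,R)$-relaxation* of (1.1) is a problem

$$\min_{x\in\mathcal C}\ f(x)+a_0(x)\quad\text{s.t.}\quad g_i(x)+a_i(x)\le0,\quad i=1,\dots,m,$$

where the functions $a_i$ are affine, $\|\nabla a_0\|\le\varepsilon$, and $-\varepsilon R\le a_i\le0$ on $B_R$ for $i\ge1$. Let $S_R(\varepsilon)$ be the set of points of $B_R$ that solve some $(\varepsilon,R)$-relaxation. The *perturbation modulus* is

$$\omega_R(\varepsilon):=\sup\{\operatorname{dist}(x,X^*):x\in S_R(\varepsilon)\}.$$

The conditions imply $\|\nabla a_i\|\le\varepsilon/2$ for $i\ge1$. Since the constraints are only loosened on $B_R$, the modulus tends to zero without any constraint qualification.

**Lemma 2.2.** *If $x\in S_R(\varepsilon)$ and $y\in\Phi\cap B_R$, then*

$$f(x)\le f(y)+\varepsilon\|x-y\|,\qquad\operatorname{viol}(x)\le\varepsilon R.$$

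*Moreover, $\omega_R(\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof.* The point $y$ is feasible for the relaxation solved by $x$, which gives the first inequality. The second follows from $g_i(x)\le-a_i(x)$. Hence every cluster point of a sequence $x_k\in S_R(\varepsilon_k)$ with $\varepsilon_k\to0$ belongs to $X^*$. The last claim follows by compactness. □

The next lemma is a form of Freedman's inequality [15].

**Lemma 2.3.** *Let $X_1,\dots,X_N$ be adapted to $\{\mathcal F_k\}$, with $|X_k|\le M$ and $\mathbb E[X_k^2|\mathcal F_{k-1}]\le bM$. If $N\ge4\ell M/b$, then with probability at least $1-2e^{-\ell}$,*

$$\Big|\frac1N\sum_{k=1}^N\big(X_k-\mathbb E[X_k|\mathcal F_{k-1}]\big)\Big|\le b.$$

*Proof.* A martingale with increments bounded by $c$ and total conditional variance at most $V$ deviates by more than $t$ with probability at most $2\exp(-t^2/(2V+2ct/3))$. For $c=2M$, $V=NbM$ and $t=Nb$, the exponent is $-3Nb/(10M)\le-\ell$. □

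We also use the standard estimates for Euclidean and entropic mirror descent; see, e.g., [20].

**Lemma 2.4.** *(i) If $\|x_{k+1}-u\|\le\|x_k-\alpha d_k-u\|$ for all $k$, where $\alpha>0$, then*

$$\sum_{k=1}^N\langle d_k,x_k-u\rangle\le\frac{\|x_1-u\|^2}{2\alpha}+\frac\alpha2\sum_{k=1}^N\|d_k\|^2.$$

*(ii) Let $y_1$ be the uniform probability vector in $\mathbb R^{m+1}$ and let $y_{k+1,i}\propto y_{k,i}e^{\gamma h_{k,i}}$, where $\gamma>0$. Then, for every $i$,*

$$\sum_{k=1}^N\big(h_{k,i}-\langle y_k,h_k\rangle\big)\le\frac{\log(m+1)}\gamma+\frac\gamma2\sum_{k=1}^N\|h_k\|_\infty^2.$$

## 3 A localized penalized stochastic subgradient method

In this section the domain is compact and the moment bounds are known. Both restrictions are removed in Section 4.

### 3.1 Assumptions, algorithmic framework and auxiliary lemmas

**Assumption 1.** *We have $\mathcal C\subseteq B_R$, and there is $L>0$ such that*

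$$\mathbb E\Big[\max_{0\le i\le m}\|G_i'(x,\xi)\|^p\Big]\le L^p\quad(x\in\mathcal C),\qquad\mathbb E\big[|G_i(0,\xi)|^p\big]\le(LR)^p\quad(i\ge1).$$

In particular, every $g_i$ is $L$-Lipschitz on $\mathcal C$. Given $b\in(0,L]$ and $\ell\ge\log(16m)$, set

$$M:=b(L/b)^q,\qquad N:=\lceil4\ell M/b\rceil.$$

Then $M\ge L$ and

$$L^pM^{1-p}=b,\qquad L^2\le L^pM^{2-p}=bM.\tag{3.1}$$

We use two estimators, each of which costs one fresh sample. The *truncated subgradients* at $x$ are $W_i(x):=G_i'(x,\xi)$ if $\max_j\|G_j'(x,\xi)\|\le M$, and $W_i(x):=0$ otherwise. The *increment estimator* is

$$\Delta_i(x,z):=\langle W_i(z+U(x-z)),\,x-z\rangle,\qquad i=0,\dots,m,$$

where $U$ is an independent uniform variable on $[0,1]$.

**Lemma 3.1.** *Let Assumption 1 hold, and let $x,z\in\mathcal C$ with $\|x-z\|\le r$. Then*

*(i) $\max_i\|W_i(x)\|\le M$, $\ \mathbb E\max_i\|W_i(x)\|^2\le bM$ and $\|\mathbb EW_i(x)-g_i'(x)\|\le b$;*

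*(ii) $\|\Delta(x,z)\|_\infty\le Mr$, $\ \mathbb E\|\Delta(x,z)\|_\infty^2\le bMr^2$ and $|\mathbb E\Delta_i(x,z)-g_i(x)+g_i(z)|\le br$.*

*Proof.* If $Z\ge0$ and $\mathbb EZ^p\le L^p$, then (3.1) gives

$$\mathbb E[Z\mathbb 1_{\{Z>M\}}]\le b,\qquad\mathbb E[Z^2\mathbb 1_{\{Z\le M\}}]\le bM.\tag{3.2}$$

This proves (i). The function $t\mapsto g_i(z+t(x-z))$ is convex and Lipschitz on $[0,1]$, and its derivative is $\langle g_i'(z+t(x-z)),x-z\rangle$ for almost every $t$. Integrating over $t$ and using (i) proves (ii). □

For a center $z\in\mathcal C$ and a vector of levels $t\in\mathbb R^{m+1}$, define

$$H_{z,t}(x):=\max_{0\le i\le m}\{t_i+g_i(x)-g_i(z)\}.$$

Algorithm 1 approximately minimizes $H_{z,t}+s\|\cdot-z\|$ on a ball and carries the levels to the new center.

---

**Algorithm 1:** Local penalized step $\mathrm{STEP}(z,t,r,s)$

1. Set $c_i=\max\{t_i-\max_jt_j,\,-2Lr\}$, $x_1=z$, and let $y_1\in\mathbb R^{m+1}$ be uniform.
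2. For $k=1,\dots,N$, draw $W^k=W(x_k)$ and $\Delta^k=\Delta(x_k,z)$. With $e_k=(x_k-z)/\|x_k-z\|$ (zero if $x_k=z$), compute
$$x_{k+1}=\Pi_{B(z,r)}\Pi_{\mathcal C}\Big(x_k-\frac rM\Big(\sum_iy_{k,i}W_i^k+se_k\Big)\Big),\qquad y_{k+1,i}\propto y_{k,i}\exp\Big(\frac{c_i+\Delta_i^k}{Mr}\Big).$$
3. Set $z^+=\frac1N\sum_{k=1}^Nx_k$. Let $t^+$ be $t$ plus the mean of $N$ fresh copies of $\Delta(z^+,z)$. Return $(z^+,t^+)$.

---

Since $z\in\mathcal C$, the map $\Pi_{B(z,r)}\Pi_{\mathcal C}$ takes values in $\mathcal C\cap B(z,r)$ and does not increase the distance to any point of that set. These are the only properties of the map that we use.

Both errors in the next lemma are proportional to the radius $r$. Its proof is in Appendix A.

**Lemma 3.2.** *Let Assumption 1 hold and let $0\le s\le L$. With probability at least $1-16me^{-\ell}$, the output of Algorithm 1 satisfies*

$$H_{z,t}(z^+)+s\|z^+-z\|\le\min_{x\in\mathcal C\cap B(z,r)}\big\{H_{z,t}(x)+s\|x-z\|\big\}+18br,\tag{3.3}$$

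$$\big|(t_i^+-g_i(z^+))-(t_i-g_i(z))\big|\le2br,\qquad i=0,\dots,m.\tag{3.4}$$

The full method takes an accuracy $\varepsilon\in(0,L]$, a failure probability $\beta\in(0,1)$ and an integer $J\ge\max\{1,\log_2(L/\varepsilon)\}$. We consider two choices of $b$ and of a penalty increment $\sigma$:

$$\text{(A)}\quad b=\frac{\varepsilon}{240J},\ \ \sigma=44b;\qquad\qquad\text{(B)}\quad b=\frac\varepsilon{350},\ \ \sigma=0.$$

In both cases we put $I:=\lceil\log_2(3L/b)\rceil$, $\ell:=\log(16m(I+J+1)/\beta)$, $A:=\varepsilon R/2$ and $r_j:=2^{-j}R$.

---

**Algorithm 2:** Localized penalized stochastic subgradient method

1. *Constraint levels.* Draw $N$ samples. For $i\ge1$, let $t_i$ be the empirical mean of $G_i(0,\xi)\mathbb 1_{\{|G_i(0,\xi)|\le MR\}}$.
2. *Objective level.* Set $\tau_-=-LR$ and $\tau_+=2LR$. Repeat $I$ times: put $\tau=(\tau_-+\tau_+)/2$ and $(z^+,t^+)=\mathrm{STEP}(0,(\tau,t_1,\dots,t_m),R,0)$; set $\tau_+=\tau$ if $\max_it_i^+\ge A$, and $\tau_-=\tau$ otherwise.
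3. *Localization.* Set $z^0=0$ and $t^0=(\tau_+,t_1,\dots,t_m)$. For $j=0,\dots,J-1$, compute
$$(z^{j+1},t^{j+1})=\mathrm{STEP}(z^j,t^j,r_j,j\sigma).$$
4. Return $z^J$.

---

The method uses $N+3N(I+J)$ samples. For the analysis, define

$$u_i^j:=t_i^j-g_i(z^j),\qquad H_j(x):=H_{z^j,t^j}(x)=\max_{0\le i\le m}\{g_i(x)+u_i^j\}.$$

Let $\mathcal E$ be the event that $|t_i-g_i(0)|\le2bR$ for all $i\ge1$ and that (3.3)–(3.4) hold in all $I+J$ calls of Algorithm 1.

**Lemma 3.3.** *Under Assumption 1, $\mathbb P(\mathcal E)\ge1-\beta$. On $\mathcal E$,*

$$\sup_{\mathcal C}|H_{j+1}-H_j|\le2br_j\qquad(0\le j<J),\tag{3.5}$$

$$\max_{i\ge1}|u_i^j|\le6bR,\qquad\Big|\min_{\mathcal C}H_j-A\Big|\le24bR\qquad(0\le j\le J).\tag{3.6}$$

*Proof.* By (3.2) and Lemma 2.3, the estimates in step 1 fail with probability at most $2me^{-\ell}$. Apply Lemma 3.2 to each call, conditionally on the past. A union bound gives $\mathbb P(\mathcal E)\ge1-\beta$.

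Now work on $\mathcal E$. The function $\psi(\tau):=\min_{\mathcal C}H_{0,(\tau,t_1,\dots,t_m)}$ is $1$-Lipschitz. Evaluation at a feasible point gives $\psi(-LR)\le2bR$, and the term $i=0$ gives $\psi(2LR)\ge LR$. In each bisection step, (3.3) and (3.4) yield

$$\psi(\tau)-2bR\le\max_it_i^+\le\psi(\tau)+20bR.$$

Thus $\psi(\tau_-)\le A+2bR$ and $\psi(\tau_+)\ge A-20bR$ throughout step 2. At the end, $\tau_+-\tau_-\le bR$, and so $|\min_{\mathcal C}H_0-A|\le20bR$.

By (3.4), $|u_i^{j+1}-u_i^j|\le2br_j$ for all $i$. This gives (3.5). Since $\sum_j2br_j\le4bR$, it also gives (3.6). □

The next lemma identifies penalized minimizers of $H_j$ as exact solutions of relaxations. The positive level $A$ provides a strictly feasible point for the relaxation, even when (1.1) has none.

**Lemma 3.4.** *Suppose that $\mathcal E$ occurs. Let $0\le j\le J$, $z\in\mathcal C$ and $s\ge0$, with $2s+30b<\varepsilon/2$. Then every minimizer $\tilde x$ of $H_j+s\|\cdot-z\|$ over $\mathcal C$ belongs to $S_R(\varepsilon)$.*

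*Proof.* By the subdifferential sum rule, there is $v$ with $\|v\|\le s$ such that $\tilde x$ minimizes $H_j+\langle v,\cdot\rangle$ over $\mathcal C$. Let $w$ be the minimal value. By (3.6), $|w-A|\le(24b+s)R$. Define

$$a_0(x):=\langle v,x\rangle,\qquad a_i(x):=\langle v,x\rangle+u_i^j-w\quad(i\ge1).$$

For $x\in B_R$ and $i\ge1$ we have $|a_i(x)+A|\le(2s+30b)R<A$, so $-\varepsilon R<a_i(x)<0$. These functions therefore define an $(\varepsilon,R)$-relaxation, and any $x^*\in X^*$ satisfies its constraints strictly.

The definition of $w$ shows that $\tilde x$ is feasible for this relaxation and that $f(\tilde x)+a_0(\tilde x)\le w-u_0^j$. Suppose that a feasible point $x$ had a smaller objective value. For small $\lambda>0$, the point $x'=(1-\lambda)x+\lambda x^*$ would satisfy

$$g_i(x')+u_i^j+\langle v,x'\rangle<w,\qquad i=0,\dots,m.$$

This contradicts the minimality of $w$. □

### 3.2 Finite-sample guarantees

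In the sample bounds below, the hidden constants depend only on $p$.

**Theorem 3.5.** *Let Assumption 1 hold. Algorithm 2 with choice (A) uses*

$$\mathcal O\Big(\Big(\frac L\varepsilon\Big)^qJ^{q+1}\log\frac{2mJ}\beta\Big)$$

*samples. With probability at least $1-\beta$, there is an exact solution $\tilde x$ of an $(\varepsilon,R)$-relaxation such that $\|z^J-\tilde x\|\le2^{-J}R$. In that case,*

$$\operatorname{dist}(z^J,X^*)\le\omega_R(\varepsilon)+2^{-J}R,\qquad f(z^J)-f^*\le3\varepsilon R,\qquad\operatorname{viol}(z^J)\le2\varepsilon R.$$

*Proof.* The sample bound follows from $I=\mathcal O(J)$ and the definition of $N$. Work on $\mathcal E$ and put $\Psi_j:=H_j+j\sigma\|\cdot-z^j\|$. We show by induction that all minimizers of $\Psi_j$ over $\mathcal C$ lie in $B(z^j,r_j)$. For $j=0$ this holds because $\mathcal C\subseteq B_R$.

Assume the claim for some $j<J$. The minimum in (3.3) is then the minimum over $\mathcal C$, so $\Psi_j(z^{j+1})\le\Psi_j(x)+18br_j$ for all $x\in\mathcal C$. By the triangle inequality,

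$$H_j(z^{j+1})\le H_j(x)+j\sigma\|x-z^{j+1}\|+18br_j.$$

By (3.5), replacing $H_j$ with $H_{j+1}$ on both sides costs at most $4br_j$. Since $22br_j=\sigma r_{j+1}$, we obtain

$$\Psi_{j+1}(x)\ge\Psi_{j+1}(z^{j+1})+\sigma\big(\|x-z^{j+1}\|-r_{j+1}\big),\qquad x\in\mathcal C.$$

This proves the claim for $j+1$.

Let $\tilde x$ minimize $\Psi_J$ over $\mathcal C$. Then $\|z^J-\tilde x\|\le r_J$. Moreover, $2J\sigma+30b\le118Jb<\varepsilon/2$, so $\tilde x\in S_R(\varepsilon)$ by Lemma 3.4. The remaining bounds follow from Definition 2.1, Lemma 2.2 and $Lr_J\le\varepsilon R$. □

When the solution is unique, the factor $J^{q+1}$ can be reduced to $J$. Theorem 5.2 shows that a factor $J$ is necessary.

**Theorem 3.6.** *Let Assumption 1 hold and let $X^*=\{x^*\}$. Algorithm 2 with choice (B) uses $\mathcal O((L/\varepsilon)^qJ\log(2mJ/\beta))$ samples, and with probability at least $1-\beta$,*

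$$\|z^J-x^*\|\le11\,\omega_R(\varepsilon)+2^{-J}R.$$

*Proof.* Work on $\mathcal E$ and write $\omega=\omega_R(\varepsilon)$. Since $174b<\varepsilon/2$, Lemma 3.4 applies to every $s\le72b$. In particular, the minimizers of each $H_j$ lie in $B(x^*,\omega)$.

Suppose that $j<J$ and that $B(z^j,r_j)$ contains a minimizer of $H_j$, as it does for $j=0$. Then $H_j(z^{j+1})\le\min_{\mathcal C}H_j+18br_j$. A minimizer $x'$ of $H_j+72b\|\cdot-z^{j+1}\|$ therefore satisfies $\|x'-z^{j+1}\|\le r_j/4$. As $x'\in S_R(\varepsilon)$,

$$\|z^{j+1}-x^*\|\le\omega+r_{j+1}/2.$$

If $r_{j+1}\ge4\omega$, it follows that $B(x^*,\omega)\subseteq B(z^{j+1},r_{j+1})$, and the argument can be repeated.

If $r_J\ge4\omega$, we reach $\|z^J-x^*\|\le\omega+r_J/2$. Otherwise, let $j\ge1$ be the first index with $r_j<4\omega$. Then $\|z^j-x^*\|\le\omega+r_j/2$ and $\|z^J-z^j\|\le\sum_{i\ge j}r_i=2r_j$. Hence $\|z^J-x^*\|\le11\omega$. □

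## 4 An anytime method for general domains

### 4.1 Assumptions and algorithmic framework

The set $\mathcal C$ may now be unbounded. The method needs the exponent $p$, but none of the constants in the following assumptions.

**Assumption 2.** *There are $c_0,c_1\ge0$ such that $\mathbb E[\max_i\|G_i'(x,\xi)\|^p]\le c_0(1+\|x\|)^{c_1}$ for all $x\in\mathcal C$. In addition, $\mathbb E[|G_i(0,\xi)|^p]<\infty$ for $i\ge1$.*

**Assumption 3.** *There is $\Lambda\ge0$ such that $f(x)+\Lambda\operatorname{viol}(x)\ge f^*$ for all $x\in\mathcal C$.*

Assumption 3 holds whenever a Lagrange multiplier exists. Both assumptions hold in the setting of [22, Theorem 3.6]. Indeed, Assumption 1 of that paper, with the finite variance used in its estimate (3.1), gives our Assumption 2 for $p=2$ and $c_1=0$. It also makes $f$ Lipschitz with a constant $C_f$, so (1.2) gives Assumption 3 with $\Lambda=C_f\sqrt{C_{eb}}$.

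Algorithm 3 adds a vanishing Tikhonov term, which selects the solution of least norm,

$$x^*:=\Pi_{X^*}(0).$$

---

**Algorithm 3:** Anytime localized penalty method

For epochs $k=1,2,\dots$:

1. Set $\varepsilon_k=2^{-k}$, $L_k=\log(k+2)$, $R_k=\log(L_k+2)$, $J_k=\lceil2kL_k\rceil$ and $\mu_k=\varepsilon_kL_kR_k$.
2. Run Algorithm 2 with choice (A) and $(\varepsilon,\beta,J,L,R)=(\varepsilon_k,2^{-J_k},J_k,L_k,R_k)$ on the problem
$$\min_{x\in\mathcal C\cap B_{R_k}}\ f(x)+\frac{\mu_k}2\|x\|^2\quad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m.\tag{4.1}$$

After $K$ samples, $x^K$ is the output of the last completed epoch, or $0$ if there is none.

---

The projection onto $\mathcal C\cap B_{R_k}$ may be replaced by $\Pi_{B_{R_k}}\Pi_{\mathcal C}$, which preserves the two properties noted after Algorithm 1. Each update thus needs only one projection onto $\mathcal C$. Our rates are expressed through

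$$\eta_K:=K^{-(p-1)/p}(\log K)^3.$$

### 4.2 Almost sure convergence

**Theorem 4.1.** *Let Assumption 2 hold and fix $a>0$. The following statements hold with probability 1.*

*(i) For all large $K$, $f(x^K)-f^*\le\eta_K$ and $\operatorname{viol}(x^K)\le\eta_K$.*

*(ii) If Assumption 3 holds, or if the solution is unique, then $x^K\to x^*$.*

*(iii) Suppose that Assumption 3 holds and $R>\|x^*\|$, or that $X^*\subset\operatorname{int}B_R$. Then, for all large $K$, $\operatorname{dist}(x^K,S_R(\eta_K))\le K^{-a}$. Consequently,*

$$\operatorname{dist}(x^K,X^*)\le\omega_R(\eta_K)+K^{-a}.$$

*Proof.* Every threshold on $k$ in this proof is deterministic, except for the one supplied by the Borel–Cantelli lemma.

Epoch $k$ uses a deterministic number $2^{qk}k^{q+2+o(1)}$ of samples. Thus, if $k=k(K)$ is the last completed epoch, then $K=2^{qk}k^{q+2+o(1)}$ and

$$\varepsilon_k=K^{-1/q}(\log K)^{1+2/q+o(1)}.$$

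Since $1+2/q\le2$ and $J_k/k\to\infty$, it follows that

$$\varepsilon_kR_k\le\mu_k=o(\eta_K),\qquad(L_kR_k)^2\,2^{-J_k}=o(K^{-c})\quad\text{for every }c>0.\tag{4.2}$$

Every fixed power of $R_k$ is $o(L_k)$. Hence, for large $k$, problem (4.1) satisfies Assumption 1 with constants $L_k,R_k$, the functions $g_0,\dots,g_m$ are $L_k$-Lipschitz on its domain, and $x^*$ is feasible for it. Let $\mathcal E_k$ be the event $\mathcal E$ of epoch $k$. Since $\sum_k2^{-J_k}<\infty$, almost surely $\mathcal E_k$ occurs for all large $k$.

On $\mathcal E_k$, Theorem 3.5 gives a solution $\tilde x_k$ of an $(\varepsilon_k,R_k)$-relaxation of (4.1) with $\|x^K-\tilde x_k\|\le2^{-J_k}R_k$. Lemma 2.2, applied to (4.1) with $y=x^*$, yields

$$f(\tilde x_k)+\frac{\mu_k}2\|\tilde x_k\|^2\le f^*+\frac{\mu_k}2\|x^*\|^2+2\varepsilon_kR_k,\qquad\operatorname{viol}(\tilde x_k)\le\varepsilon_kR_k.\tag{4.3}$$

Item (i) follows from (4.2), (4.3) and Lipschitz continuity.

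Under Assumption 3, $f(\tilde x_k)\ge f^*-\Lambda\varepsilon_kR_k$. Substituting this into (4.3) gives

$$\|\tilde x_k\|^2\le\|x^*\|^2+2(2+\Lambda)/L_k.\tag{4.4}$$

So $\{\tilde x_k\}$ is bounded. Its cluster points lie in $X^*$ by (4.3) and have norm at most $\|x^*\|$. They all equal $x^*$, which proves (ii) in this case.

For (iii), we first show that $\|\tilde x_k\|\le R$ for large $k$. Under Assumption 3 this follows from (4.4). Suppose instead that $X^*\subset\operatorname{int}B_R$. The function $h:=\max\{f-f^*,\operatorname{viol}\}$ is convex and nonnegative on $\mathcal C$, and it vanishes exactly on $X^*$. Hence $h\ge h_0$ on the compact set $\{x\in\mathcal C:\|x\|=R\}$ for some $h_0>0$. By convexity, $h\ge h_0$ on $\mathcal C\setminus B_R$ as well. Since (4.3) gives $h(\tilde x_k)<h_0$ for large $k$, the bound follows.

Once $R_k>R$, the constraint $x\in B_{R_k}$ is inactive at $\tilde x_k$, and by convexity it can be dropped from the relaxation. By the first-order optimality condition, $\tilde x_k$ remains a solution when $\frac{\mu_k}2\|x\|^2$ is replaced with $\mu_k\langle\tilde x_k,x\rangle$. The resulting problem is an affine perturbation of (1.1) with

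$$\|\nabla a_0\|\le\varepsilon_k+\mu_kR,\qquad-\varepsilon_kR_k\le a_i\le0\ \text{ on }B_R\quad(i\ge1).$$

By (4.2), $\tilde x_k\in S_R(\eta_K)$ for large $K$, which proves (iii). For a unique solution, (ii) follows from (iii) and Lemma 2.2. □

### 4.3 Expected convergence rates

**Theorem 4.2.** *Under Assumption 2,*

$$\mathbb E\big[[f(x^K)-f^*]_+^2+\operatorname{viol}(x^K)^2\big]=\mathcal O(\eta_K^2).$$

*Under the hypotheses of Theorem 4.1(iii), for every $a>0$,*

$$\big(\mathbb E[\operatorname{dist}^2(x^K,X^*)]\big)^{1/2}\le\omega_R(\eta_K)+\mathcal O(K^{-a}).$$

*Proof.* Beyond a deterministic threshold, the bounds of Theorem 4.1 hold on $\mathcal E_k$, where $k=k(K)$. The complement has probability at most $2^{-J_k}$. On it, each of the three errors is at most $2L_kR_k$, because $x^K,x^*\in B_{R_k}$. Now apply (4.2). □

To compare with [22, Theorem 3.7], assume its hypotheses and let $u^K:=\Pi_\Phi(x^K)$. Then $\|x^K-u^K\|\le\sqrt{C_{eb}}\operatorname{viol}(x^K)$, and therefore

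$$\mathbb E\big[f(u^K)-f^*+\|x^K-u^K\|^2\big]=\mathcal O(K^{-1/2}\log^3K).$$

The exponent $1/2$ for function values is known, as discussed in Section 1. Here it is attained by the same sequence that converges almost surely at the rate $\omega_R(\eta_K)$.

### 4.4 Convergence under restricted strong convexity

Explicit rates for the distance now follow from deterministic estimates of $\omega_R$, with no change to the algorithm.

**Corollary 4.3.** *Let Assumption 2 hold and let $X^*\subset\operatorname{int}B_R$.*

*(i) Suppose that, for some $\kappa,\rho,\nu>0$ and $\theta>1$,*

$$\kappa\operatorname{dist}^\theta(x,X^*)\le[f(x)-f^*]_++\rho\operatorname{viol}(x)^\nu,\qquad x\in\mathcal C\cap B_R.$$

*Then $\omega_R(\varepsilon)=\mathcal O(\varepsilon^{\lambda})$ with $\lambda=\min\{1/(\theta-1),\,\nu/\theta\}$.*

*(ii) Suppose that $X^*=\{x^*\}\subset\operatorname{int}\mathcal C$ and that all $g_i$ are $C^2$ near $x^*$. Suppose also that the active constraint gradients are linearly independent, and that $f(x)\ge f^*+\kappa\|x-x^*\|^2$ for feasible $x$ near $x^*$, where $\kappa>0$. Then $\omega_R(\varepsilon)=\mathcal O(\varepsilon^\lambda)$ with $\lambda=1$.*

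*In both cases, $\operatorname{dist}^2(x^K,X^*)=\mathcal O(\eta_K^{2\lambda})$ almost surely and in expectation.*

*Proof.* For (i), let $x\in S_R(\varepsilon)$ and $d=\operatorname{dist}(x,X^*)$. Lemma 2.2 with $y=\Pi_{X^*}(x)$ gives $\kappa d^\theta\le\varepsilon d+\rho(\varepsilon R)^\nu$, and the estimate follows. Item (ii) is a classical type of stability estimate [3], and Appendix B gives a proof. The last assertion follows from Theorems 4.1 and 4.2. □

The restricted strong convexity condition of [22, Assumption 4] is

$$f(x)+\rho[g_1(x)]_+^2\ge f^*+\frac\kappa2\|x-x^*\|^2,\qquad x\in\mathcal C.$$

It implies (i) with $\theta=\nu=2$. For $p=2$ we obtain

$$\|x^K-x^*\|^2=\mathcal O(K^{-1}\log^6K)\quad\text{almost surely and in expectation},$$

in place of the expected rate of about $K^{-1/4}$ in [22, Theorem 3.8]. Item (ii) gives the same rate with positive multipliers, and it allows a linear objective.

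As a degenerate example, consider minimizing $-x$ over $[-1,1]$ subject to $x^2\le0$. No multiplier exists and (1.2) fails. Here $\omega_R(\varepsilon)$ is of order $\sqrt\varepsilon$, so for $p=2$ the outputs converge at the rate $\tilde{\mathcal O}(K^{-1/4})$.

## 5 Lower bounds

An *instance* is a law of the random functions $(F,G_1,\dots,G_m)$ together with their subgradients. Methods may be randomized. In Theorems 5.1 and 5.3 they may even observe each sampled function in full.

### 5.1 Optimality of the modulus

We use the two-point notion of local minimax risk from [27]. The alternative instance is built from a rare event, as in lower bounds for mean estimation [11].

**Theorem 5.1.** *Let $P$ be any instance satisfying Assumption 1. Let $\beta\in(0,1/4]$ and $K\ge\log(1/(2\beta))$, and put*

$$\varepsilon=\frac L2\Big(\frac{\log(1/(2\beta))}{2K}\Big)^{1/q}.$$

*For every $d<\omega_R(\varepsilon)$, there is an instance $P'$ that satisfies Assumption 1 with constant $2L$ and has the following property. For every method using $K$ samples, on at least one of $P$ and $P'$, the output is at distance at least $d/2$ from the solution set with probability at least $\beta$.*

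*Proof.* Choose $\tilde x\in S_R(\varepsilon)$ with $\operatorname{dist}(\tilde x,X^*)\ge d$, and let $a_0,\dots,a_m$ define a relaxation that it solves. Put $\tilde a_0=a_0+\varepsilon\|\cdot-\tilde x\|$ and $\tilde a_i=a_i$ for $i\ge1$.

Let $\pi=\log(1/(2\beta))/(2K)\le1/2$, and let $\chi$ be an independent Bernoulli variable with mean $\pi$. Define $P'$ by the random functions $G_i+\chi\tilde a_i/\pi$, $i=0,\dots,m$. Their means are $g_i+\tilde a_i$, so $\tilde x$ is the unique solution of $P'$.

The added subgradients have norm at most $2\varepsilon\chi/\pi$, and the added constraint values at $0$ have absolute value at most $\varepsilon R\chi/\pi$. Since $(\mathbb E[(2\varepsilon\chi/\pi)^p])^{1/p}=2\varepsilon\pi^{-1/q}=L$, Minkowski's inequality gives Assumption 1 with constant $2L$.

Let $E$ be the event that the output is at distance less than $d/2$ from $X^*$. If $P(E)<1/2$, the claim holds on $P$. Otherwise, by considering the case where all $K$ copies of $\chi$ vanish,

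$$P'(E)\ge(1-\pi)^KP(E)\ge\tfrac12e^{-2\pi K}=\beta.$$

On $E$ the output is at distance at least $d/2$ from $\tilde x$, so the claim holds on $P'$. □

Thus, at every instance, an error below $\omega_R(\varepsilon)/2$ requires of order $(L/\varepsilon)^q\log(1/\beta)$ samples in the local minimax sense. Theorem 3.5 attains $\omega_R(\varepsilon)+2^{-J}R$ with this number multiplied by a power of $J$ and by $\log(2m)$. The next result shows that a factor $J$ cannot be avoided in our oracle model. It is a noisy binary search bound in the spirit of [14].

**Theorem 5.2.** *Let $\varepsilon\le L/2$ and $J\ge4$. Suppose that a method makes $K$ oracle calls and returns a point within $2^{-J}R$ of the solution, with probability greater than $1/2$, on every instance that satisfies Assumption 1, has a unique solution and has $\omega_R(\varepsilon)=0$. Then $K\ge\frac J8\big(\frac L{2\varepsilon}\big)^q$.*

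*Proof.* Let $\mathcal C=[-R,R]$, $G_1\equiv0$ and $F(x,\xi)=2\varepsilon\xi|x-\theta|/\pi$, where $\xi$ is Bernoulli with mean $\pi=(2\varepsilon/L)^q$. Assumption 1 holds, and $\omega_R(\varepsilon)=0$ because $f(x)=2\varepsilon|x-\theta|$.

Draw $\theta$ uniformly from $\mathcal C$. Fix the randomness of the method and the samples, and let $T$ be the number of samples equal to $1$. Except for finitely many $\theta$, the output is determined by $T$ signs. The conditional probability of success is therefore at most $2^{T-J}$. By Markov's inequality, the overall probability of success is at most

$$\mathbb P(T\ge J/2)+2^{-J/2}\le2K\pi/J+1/4.$$

This exceeds $1/2$ only if $K>J/(8\pi)$. □

### 5.2 Limits of almost sure convergence

Theorem 4.1 gives $\operatorname{dist}(x^K,X^*)\to0$ whenever $X^*$ is bounded. For convergence to a single point it also requires Assumption 3 or uniqueness, and it always requires $p>1$. Neither requirement can be deleted, whatever method is used. The proof is a diagonal argument of the kind used in hypothesis testing [10].

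**Theorem 5.3.** *For each of the following classes, no method produces a sequence $\{x^K\}$ that converges almost surely to a point of $X^*$ on every instance of the class.*

*(i) Feasible problems with $\mathcal C=[-1,1]^2$, $F(x,\xi)=x_2$ and $m=1$, where each $G_1(\cdot,\xi)$ is convex, $2$-Lipschitz and takes values in $[0,1]$.*

*(ii) Problems with $\mathcal C=[-1,1]$, $G_1\equiv0$ and $F(x,\xi)=\zeta(\xi)x$, where $\mathbb E|\zeta(\xi)|<\infty$.*

*Proof.* Let $\xi$ take values in $\{0,1,2,\dots\}$, with probabilities $\pi_k>0$ for $k\ge1$ to be chosen below. Call the resulting instance $P$. Let $P_k$ be the instance obtained by replacing every value $\xi>k$ with $0$.

For (i), put $G_1(x,0)=0$ and, for $k\ge1$,

$$G_1(x,k)=[l_k(x_1)-x_2]_+,\qquad l_k(s)=3^{-k}\big((-1)^ks-2\big).$$

On $[-1,1]$ we have $-3^{1-k}\le l_k\le-3^{-k}$, so $l_k$ increases to $0$. The feasible set of $P_k$ is $\{x\in\mathcal C:x_2\ge l_k(x_1)\}$. The solution set of $P$ is $[-1,1]\times\{0\}$.

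For (ii), put $\zeta(0)=0$ and $\zeta(k)=c_k/\pi_k$, where $c_1+\dots+c_k=(-1/2)^k$ for every $k$. Then $\mathbb E|\zeta(\xi)|=\sum_k|c_k|<\infty$, and the objective of $P_k$ is $(-1/2)^kx$.

In both cases $P_k$ depends only on $\pi_1,\dots,\pi_k$. It has a unique solution, whose first coordinate is $-(-1)^k$.

Suppose that a convergent method exists. Set $\pi_1=1/2$ and $K_0=0$. Given $\pi_1,\dots,\pi_k$, convergence on $P_k$ provides $K_k>K_{k-1}$ such that

$$P_k(E_k)\le2^{-k},\qquad E_k:=\big\{|x_1^{K_k}+(-1)^k|>1/2\big\}.$$

Set $\pi_{k+1}=2^{-k-1}/K_k$. Then $\sum_{k\ge1}\pi_k\le1$ and $\sum_{j>k}\pi_j\le2^{-k}/K_k$. Under the natural coupling, the first $K_k$ samples of $P$ and $P_k$ agree with probability at least $1-2^{-k}$. Hence $P(E_k)\le2^{1-k}$.

By the Borel–Cantelli lemma, $P$-almost surely only finitely many $E_k$ occur. The numbers $x_1^{K_k}$ then eventually alternate between $[1/2,\infty)$ and $(-\infty,-1/2]$, which contradicts convergence on $P$. □

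The instances in (i) satisfy Assumption 1 of [22]. The error bound in [22, Theorem 3.6] can therefore be weakened, as in Theorem 4.1, but no choice of stepsizes or of algorithm allows it to be omitted altogether.

## 6 Conclusion

We have shown that a stochastic subgradient method can solve a small affine perturbation of an expectation constrained convex program almost exactly. This gives almost sure convergence under weaker assumptions than those of [22], at a rate that is locally minimax optimal for each problem up to logarithmic factors in the sample size.

Some questions remain. For nonunique solutions, the correct power of $J$ in Theorem 3.5 lies between $1$ and $q+1$ and is not determined here. The method also needs a valid moment exponent $p$. Finally, we have not optimized the constants or tested the method numerically.

## Appendix A Proof of Lemma 3.2

Let $\bar t=\max_it_i$, and define

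$$\varphi_i(x):=c_i+g_i(x)-g_i(z)+s\|x-z\|,\qquad\mathcal L(x,y):=\sum_iy_i\varphi_i(x).$$

On $\mathcal C\cap B(z,r)$ we have $H_{z,t}\ge\bar t-Lr$. A term whose level is at most $\bar t-2Lr$ is at most $\bar t-Lr$ there. Raising such levels to $\bar t-2Lr$ therefore leaves the maximum unchanged, and on this set

$$\max_i\varphi_i=H_{z,t}+s\|\cdot-z\|-\bar t.$$

Let $x^\circ$ minimize this function over $\mathcal C\cap B(z,r)$. Put $w_k=\sum_iy_{k,i}W_i^k$, and write $\operatorname{avg}$ for the mean over $k=1,\dots,N$.

*Concentration.* Let $\mathcal F_k$ be generated by the first $k$ iterations, so that $x_k$ and $y_k$ are $\mathcal F_{k-1}$-measurable. By Lemma 3.1, each of the sequences

$$\frac{\|w_k\|^2}M,\quad\frac{\|\Delta^k\|_\infty^2}{Mr^2},\quad\frac{\langle w_k,x_k-x^\circ\rangle}{2r},\quad\frac{\langle y_k,\Delta^k\rangle}r,\quad\frac{\Delta_i^k}r\quad(0\le i\le m)$$

satisfies the hypotheses of Lemma 2.3. Conditionally on $z^+$, so do the $m+1$ coordinates of the final batch, divided by $r$. This makes $2m+6$ sequences. With probability at least $1-(4m+12)e^{-\ell}\ge1-16me^{-\ell}$, the conclusion of Lemma 2.3 holds for all of them. We work on this event.

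Adding the biases from Lemma 3.1 gives (3.4), as well as

$$\operatorname{avg}\|w_k\|^2\le2bM,\qquad\operatorname{avg}\|\Delta^k\|_\infty^2\le2bMr^2,\tag{A.1}$$

$$\Big|\operatorname{avg}\Big\langle w_k-\sum_iy_{k,i}g_i'(x_k),\,x_k-x^\circ\Big\rangle\Big|\le4br,\tag{A.2}$$

$$\max_i|\operatorname{avg}\delta_i^k|\le2br,\qquad|\operatorname{avg}\langle y_k,\delta^k\rangle|\le2br,\tag{A.3}$$

where $\delta_i^k:=\Delta_i^k-g_i(x_k)+g_i(z)$.

*Primal estimate.* By (A.1) and $s^2\le L^2\le bM$, we have $\operatorname{avg}\|w_k+se_k\|^2\le6bM$. Convexity, Lemma 2.4(i) with $\alpha=r/M$, and (A.2) give

$$\operatorname{avg}\big[\mathcal L(x_k,y_k)-\mathcal L(x^\circ,y_k)\big]\le\frac{Mr}{2N}+3br+4br\le\Big(7+\frac18\Big)br.$$

*Dual estimate.* By (A.1) and $\|c\|_\infty\le2Lr$,

$$\operatorname{avg}\|c+\Delta^k\|_\infty^2\le8L^2r^2+4bMr^2\le12bMr^2.$$

Lemma 2.4(ii) with $\gamma=1/(Mr)$ and (A.3) give, for every $i$,

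$$\operatorname{avg}\big[\varphi_i(x_k)-\mathcal L(x_k,y_k)\big]\le\frac{Mr\log(m+1)}N+6br+4br\le\Big(10+\frac14\Big)br.$$

Adding the two estimates and using the convexity of $\varphi_i$, we obtain

$$\max_i\varphi_i(z^+)\le\operatorname{avg}\mathcal L(x^\circ,y_k)+18br\le\max_i\varphi_i(x^\circ)+18br.$$

This is (3.3). □

## Appendix B Proof of Corollary 4.3(ii)

Let $x\in S_R(\varepsilon)$ solve the relaxation given by $a_0,\dots,a_m$. Put $d=\|x-x^*\|$ and $\Gamma=\varepsilon(d+\varepsilon)$. By Lemma 2.2, $d\to0$ as $\varepsilon\to0$, uniformly in $x$.

Let $\mathcal A$ be the set of constraints active at $x^*$, and let $Q$ be a right inverse of the Jacobian of $g_{\mathcal A}$ at $x^*$. For a constant $c>0$, define

$$x'=x+Q\big(a_{\mathcal A}(x)-c\Gamma\mathbf 1\big),\qquad x''=x^*-Q\big(a_{\mathcal A}(x)+c\Gamma\mathbf 1\big),$$

where $\mathbf 1$ is the vector of ones. If $\mathcal A$ is empty, take $x'=x$ and $x''=x^*$.

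As long as $c(d+\varepsilon)\le1$, both corrections have norm $\mathcal O(\varepsilon)$. Taylor's formula and $\|\nabla a_i\|\le\varepsilon$ then give

$$g_{\mathcal A}(x')=g_{\mathcal A}(x)+a_{\mathcal A}(x)-c\Gamma\mathbf 1+\mathcal O(\Gamma),\qquad g_{\mathcal A}(x'')+a_{\mathcal A}(x'')=-c\Gamma\mathbf 1+\mathcal O(\Gamma),$$

with constants independent of $c$. Fix $c$ larger than these constants. For small $\varepsilon$, both points lie in $\mathcal C\cap B_R$ and satisfy the inactive constraints. Hence $x'$ is feasible for (1.1) and $x''$ is feasible for the relaxation.

The optimality of $x$ gives $f(x)\le f(x'')+\mathcal O(\Gamma)$. Therefore

$$\begin{aligned}\kappa\|x'-x^*\|^2&\le[f(x')-f(x)]+[f(x'')-f(x^*)]+\mathcal O(\Gamma)\\&=\langle\nabla f(x^*),\,(x'-x)+(x''-x^*)\rangle+\mathcal O(\Gamma)=\mathcal O(\Gamma),\end{aligned}$$

because the two corrections sum to $-2c\Gamma Q\mathbf 1$. Since $\|x'-x\|=\mathcal O(\varepsilon)$, we get $d^2=\mathcal O(\varepsilon d+\varepsilon^2)$, and so $d=\mathcal O(\varepsilon)$. □
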